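# Equilibrium Drift of Velocity-Based LPV Controllers: An Exact Index for Analytic Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Linear Parameter-Varying (LPV) controller designed for the time-differentiated dynamics of a nonlinear plant is implemented by differentiating its input and integrating its output. The loop then comes to rest whenever the disturbances stop changing. We ask where it comes to rest. We consider analytic loops with bounded plant Jacobians and controller matrices, a globally quadratically stable velocity form, controllable linearizations, and disturbances on every plant input and measurement. For these, the answer is governed by one integer $\delta$. The equilibria in which a passing disturbance can leave the loop form a contractible manifold of dimension $\delta$, and each is reached by arbitrarily small disturbances. If $\delta=0$, the loop is input-to-state stable with respect to the disturbance and its derivative. If $\delta>0$, arbitrarily weak filtered telegraph noise makes it unbounded almost surely, and its universal shifted gain to the state is infinite. When the plant input can move the scheduling variables independently, $\delta$ is given by a rank test and is positive for generic affine controllers. In that case, synthesis under the constraint $\delta=0$ reduces without loss to a family of standard LPV problems.

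## I. Introduction

Setpoint tracking and load rejection require guarantees at equilibria that are not known in advance. Koelewijn, Weiland and Tóth [1] approach this problem through the *velocity form*, the time-differentiated dynamics of the plant. They embed it in an LPV model, synthesize an LPV controller, and place that controller between a differentiator and an integrator. The same realization was proposed in [2] as a route to a finite incremental gain.

Such a design certifies that velocities decay. However, the realized controller can hold any constant output, so every plant equilibrium is a closed-loop equilibrium. This raises a question that the certificate leaves open: *after a disturbance has come and gone, is the loop back where it started, and if not, how far away can it be?* The closed-loop theorem of [1] does not decide this, since it assumes a bounded invariant set and relies on a conjecture. Exact and approximate integral action are both offered there as design options.

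Velocity implementations go back to Kaminer *et al.* [3], who use as many error integrators as control inputs, and to Leith and Leithead [4]. The guarantees in [3], and in the refinement [5], concern linearizations at equilibria. These cannot answer our question, because the effect vanishes to first order.

Several ingredients of the answer are known. A scheduled gain need not be the Jacobian of any feedback law [6]–[8]. The incremental PID algorithm is known to be unsuitable without integral action [9]. Non-integrable velocity commands make redundant manipulators drift under cyclic tasks [10], and Shamir and Yomdin characterized repeatability there by a Lie bracket condition [11]. Theirs is the closest precedent we know, and it concerns kinematic systems. The underlying mechanism is the rectification of oscillations described by Brockett [12].

We know of no earlier necessary and sufficient condition for boundedness of the realized LPV loop, and no description of the equilibria it can reach. Under Assumptions 1 and 2 below (analyticity, a global quadratic certificate, and controllability), our contributions are the following.

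- **C1:** We determine exactly the equilibria in which transient input and output disturbances can leave the loop. They form a manifold of dimension $\delta$, which does not shrink when the disturbances are made smaller.
- **C2:** We prove that bounded disturbances with bounded derivatives always give bounded trajectories if and only if $\delta=0$. This holds precisely when the controller conserves one quantity per control input, a requirement analogous to the internal model principle [13].
- **C3:** If the linearized plant is right invertible from its input to the scheduling variables, we compute $\delta$ by a rank test and give a lossless synthesis of controllers with $\delta=0$.

Section II describes the loop, and Section III contains the drift analysis. Sections IV and V treat computation and synthesis. Section VI gives two examples, and Section VII concludes. Proofs are in the Appendix.

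*Notation.* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{q,T}$ for the $\mathcal L_q$ norm on $[0,T]$, and $\|w\|_{C^r}=\max_{j\le r}\sup_t|w^{(j)}(t)|$. Expressions such as $f_x$ denote Jacobians, and $\partial_f\ell=\sum_i f_i\,\partial\ell/\partial x_i$. The constant $c$ depends only on the plant and the controller and may change between occurrences.

## II. The Realized Loop

### A. Plant and controller

Consider the plant

$$\dot x=f(x,a),\qquad a=u-d,\qquad y=h(x)+n,\tag{1}$$

with $x\in\mathbb R^{n_x}$, $u\in\mathbb R^{n_u}$, $y\in\mathbb R^{n_y}$, and scheduling variable $p=\eta(x,a)\in\mathcal P\subseteq\mathbb R^{n_p}$. The disturbance $w=\operatorname{col}(d,n)$ is locally Lipschitz. It consists of a load $d$ and a signal $n$ that collects references and sensor errors. Both examples in [1] have these channels.

The realized controller is

$$\dot\xi=A_{\rm k}(p)\xi+B_{\rm k}(p)\dot y,\qquad \dot u=C_{\rm k}(p)\xi+D_{\rm k}(p)\dot y,\tag{2}$$

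with $\xi\in\mathbb R^{n_{\rm k}}$ and $n_{\rm k}\ge0$. In the coordinates $\xi-B_{\rm k}y$ and $u-D_{\rm k}y$, this is the controller of [1, Theorem 11].

Define

$$\sigma=\operatorname{col}(x,a,\xi),\quad v(\sigma)=\operatorname{col}(f(x,a),\xi),\quad g(\sigma)=\operatorname{col}(a,h(x)).$$

The controller's terminal signals are $\zeta=\operatorname{col}(u,y)=g(\sigma)+w$. The loop obeys

$$\dot\sigma=Nv+G\dot w,\qquad N=\begin{bmatrix}I&0\\D_{\rm k}h_x&C_{\rm k}\\B_{\rm k}h_x&A_{\rm k}\end{bmatrix},\quad G=\begin{bmatrix}0&0\\-I&D_{\rm k}\\0&B_{\rm k}\end{bmatrix},\tag{3}$$

and its velocity form is

$$\dot v=\mathcal Av+\mathcal B\dot w,\qquad \mathcal A=v_\sigma N,\quad \mathcal B=v_\sigma G.\tag{4}$$

The set of *rest points* is $\mathcal E=\{\sigma: v(\sigma)=0\}$. It is a copy of the set of all plant equilibria.

### B. Assumptions

**Assumption 1 (Global certificate).** The maps $f,h,\eta$ are real analytic, and $f_x,f_a,h_x$ are bounded. The controller matrices are bounded on $\mathcal P$ and analytic on a connected open set containing $\mathcal P$. There are $M\succ0$ and $\lambda>0$ such that

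$$\mathcal A^\top M+M\mathcal A\preceq-2\lambda M\quad\text{for all }(x,a).\tag{5}$$

This is the kind of certificate that the synthesis of [1] produces when the embedding is global, as it is for the unbalanced disk. It gives (4) a finite gain from $\dot w$ to $v$.

**Assumption 2 (Controllability).** The pair $(f_x,f_a)$ is controllable at every rest point. The pair $(A_{\rm k},B_{\rm k})$ is controllable at some rest point.

### C. The limit map

**Lemma 1 (Limit map).** *Under Assumption 1, $\mathcal E$ is a nonempty, closed, connected analytic submanifold of dimension $n_u$. For constant $w$, the solution starting at $\sigma$ has length at most $c|v(\sigma)|$ and converges to a point $\Pi(\sigma)\in\mathcal E$. The map $\Pi$ is analytic.*

*Proof:* See Appendix A.

If $w$ were frozen at its present value, $\zeta$ would settle at $\Theta=g(\Pi(\sigma))+w$. Since $\Theta$ is constant whenever $w$ is,

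$$\dot\Theta=\Gamma(\sigma)\dot w,\qquad \Gamma=I+(g\circ\Pi)_\sigma G.\tag{6}$$

Even for a time-invariant linear controller, the limit depends on how the integrator in (2) is initialized. That offset is chosen once and is harmless. Our concern is what disturbances can do afterwards.

## III. Drift Analysis

### A. Anchors

**Definition 1 (Anchor and drift index).** A constant row $e=[e_u\ \ e_y]$ is an *anchor* if there is a $C^1$ row function $\ell(x)$ such that, for all $(x,a)$,

$$\ell B_{\rm k}=e_uD_{\rm k}+e_y,\qquad \partial_f\ell+\ell A_{\rm k}=e_uC_{\rm k}.\tag{7}$$

The anchors form a vector space. If its dimension is $\kappa$, the *drift index* is $\delta=n_u-\kappa$.

By (2) and (7), the quantity $e\zeta-\ell(x)\xi$ is conserved for every disturbance. Thus an anchor has the same value $e\zeta$ each time the loop is at rest.

Two cases are familiar. The integral filter of [1, Corollary 2] contributes a state with $\dot\xi_2=\dot y$, so the components of $y$ are anchored. An unscheduled controller with $A_{\rm k}$ invertible and static gain $K_0$ anchors $u-K_0y$.

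The next lemma shows that (7), although linear in $\xi$, captures every conserved linear function of $\Theta$.

**Lemma 2 (Anchors and the limit map).** *Under Assumption 1, $e$ is an anchor if and only if $e\Gamma\equiv0$. In that case*

$$e\Theta=e\zeta-\ell(x)\xi,\tag{8}$$

*and $\ell$ is analytic and uniquely determined by $e$.*

*Proof:* See Appendix B.

Let the rows of $E=[E_u\ \ E_y]$ be an orthonormal basis of the anchors, and let $L(x)$ collect the corresponding rows $\ell$. Define $\psi:\mathcal E\to\mathbb R^\kappa$ by $\psi(\sigma)=Eg(\sigma)$. We call the level sets of $\psi$ *leaves*. If $\kappa=0$, the only leaf is $\mathcal E$.

**Lemma 3 (Leaves).** *Under Assumption 1, $0\le\delta\le n_u$ and $\psi$ is onto. Every leaf is a closed, contractible analytic submanifold of dimension $\delta$. If $\delta=0$, then $\psi$ has a globally Lipschitz inverse. If $\delta>0$, every leaf is unbounded.*

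*Proof:* See Appendix C.

### B. Where the loop comes to rest

A *transient* about $w_*$ is a smooth $w$ such that $w-w_*$ has compact support in $(0,\infty)$.

**Theorem 1 (Reachable rest points).** *Let Assumptions 1 and 2 hold, and let the loop start at $\sigma_0\in\mathcal E$ with $w(0)=w_*$.*

1. *After every transient, $\sigma$ converges to a point of the leaf through $\sigma_0$.*
2. *For every point $\sigma_1$ of that leaf, every $r\ge1$ and every $\varepsilon>0$, some transient with $\|w-w_*\|_{C^r}<\varepsilon$ brings the loop to rest at $\sigma_1$ in finite time.*

*Proof:* See Appendix D.

The number $\varepsilon$ is independent of the distance between $\sigma_0$ and $\sigma_1$. Restricting the amplitude and rate of the disturbances therefore excludes no destination. This constitutes Contribution C1.

### C. Consequences for stability and performance

**Theorem 2 (Dichotomy).** *Let Assumption 1 hold.*

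**(a)** *Suppose $\delta=0$. Let $b=E\zeta-L(x)\xi$ be the conserved value fixed by the initialization. For any $w_*$, put $\sigma_*=\psi^{-1}(b-Ew_*)$. Then*

$$|\sigma(t)-\sigma_*|\le c\Big(e^{-\lambda t}|\sigma(0)-\sigma_*|+|w(t)-w_*|+\int_0^te^{-\lambda(t-\tau)}|\dot w(\tau)|\,d\tau\Big).\tag{9}$$

*If $f_a$, $B_{\rm k}$ and $D_{\rm k}$ are constant, then also, for $1\le q\le\infty$ and $T\ge0$,*

$$\|\sigma-\sigma_*\|_{q,T}\le c\|w-w_*\|_{q,T}+c_0.\tag{10}$$

*Here $c_0$ depends only on $w_*$ and the initial state $(x,\xi-B_{\rm k}y,u-D_{\rm k}y)(0)$.*

**(b)** *Suppose $\delta>0$ and Assumption 2 holds. Let the loop start at $\sigma_0\in\mathcal E$ with $w(0)=w_*$, and fix $r\ge1$ and $\varepsilon>0$.*

1. *There is a smooth $w$ with $\|w-w_*\|_{C^r}<\varepsilon$ and $w(t)\to w_*$ for which the trajectory accumulates at every point of the leaf through $\sigma_0$. In particular, it is unbounded.*
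2. *Let $z=H(\sigma,w)$, where $H(\cdot,w_*)$ is not constant on that leaf. No constants $z_*,\gamma,c_0$ make $\|z-z_*\|_{2,T}\le\gamma\|w-w_*\|_{2,T}+c_0$ hold for all transients and all $T$.*
3. *Let $\dot w=w_*-w+\varepsilon\nu$, where the components of $\nu$ switch between $\pm1$ at the times of independent unit-rate Poisson processes. Then $\sup_t|\sigma(t)|=\infty$ almost surely.*

*Proof:* See Appendix E.

Inequality (10) is a finite universal shifted gain in the sense of [1, Definition 3], on each invariant set of constant $b$. It needs no conjecture and no invariance hypothesis. We do not claim that $c$ equals the level certified for the velocity form.

The noise in (b3) has components of $w-w_*$ bounded by $\varepsilon$ and components of $\dot w$ bounded by $2\varepsilon$. By (9), it keeps a loop with $\delta=0$ within $c\varepsilon$ of its starting point forever. With $\delta>0$, the same noise drives the loop out of every bounded set. This constitutes Contribution C2.

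**Remark 1.** If $\delta>0$, (b1) shows that no bounded set containing a rest point is invariant under all disturbances near $w_*$. The invariance hypothesis of [1, Theorem 12] then cannot be met around that point. Conjecture 1 of [1] concerns systems with unique equilibria, and we do not address it.

## IV. Computing the Drift Index

Definition 1 involves a partial differential equation. It becomes algebraic when the plant input can move the scheduling variables independently.

**Theorem 3 (Rank test).** *Let Assumptions 1 and 2 hold. Suppose that, at some rest point, the rational matrix*

$$T_p(s)=\eta_x(sI-f_x)^{-1}f_a+\eta_a$$

*has full row rank. Then $L$ is constant and $\delta=\dim\mathcal V-n_{\rm k}$, where $\mathcal V$ is spanned by the columns of*

$$\begin{bmatrix}A_{\rm k}(p)&B_{\rm k}(p)-B_{\rm k}(p')\\C_{\rm k}(p)&D_{\rm k}(p)-D_{\rm k}(p')\end{bmatrix},\qquad p,p'\in\operatorname{range}\eta.$$

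*For an affine controller, with $A_{\rm k}(p)=A_0+\sum_ip_iA_i$ and likewise for the other matrices,*

$$\delta=\operatorname{rank}\begin{bmatrix}A_0&A_1&\cdots&A_{n_p}&B_1&\cdots&B_{n_p}\\C_0&C_1&\cdots&C_{n_p}&D_1&\cdots&D_{n_p}\end{bmatrix}-n_{\rm k}.\tag{11}$$

*Proof:* See Appendix F.

For one scheduling variable, the extra hypothesis says only that $\eta$ has a nonzero gradient at some rest point.

If $\mathcal P$ is bounded, the hypotheses persist under small changes of the affine coefficients. Outside a proper algebraic set of coefficients, (11) gives

$$\delta=\min\{n_u,\ n_p(n_{\rm k}+n_y)\}\ge1.$$

Drift is therefore the generic case. It can often be recognized from the frozen static gains alone.

**Proposition 1 (Scheduled static gain).** *Let Assumption 1 hold. Suppose $A_{\rm k}$ is invertible at two rest points and $K_0=D_{\rm k}-C_{\rm k}A_{\rm k}^{-1}B_{\rm k}$ takes different values there. Then $\delta>0$.*

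*Proof:* See Appendix G.

Hence approximate integral action with a scheduled static gain gives $\delta>0$, however large that gain is. Exact integral action on $n_u$ measured outputs gives $\delta=0$.

## V. Drift-Free Controller Synthesis

Let $P_{\rm vpv}$ be an LPV embedding of the velocity form of a generalized plant, as in [1, Section V]. It has inputs $(w_{\rm v},u_{\rm v})$ and outputs $(z_{\rm v},y_{\rm v})$. We assume that there is no feedthrough from $u_{\rm v}$ to $y_{\rm v}$, and that all plant and controller matrices are bounded on $\mathcal P$.

A controller *certifies* $\gamma$ if there are a constant $X\succ0$ and an $\epsilon>0$ such that the closed-loop state satisfies, for all $p\in\mathcal P$,

$$\tfrac{d}{dt}\big(x_{\rm cl}^\top Xx_{\rm cl}\big)+|z_{\rm v}|^2-\gamma^2|w_{\rm v}|^2\le-\epsilon\big(|x_{\rm cl}|^2+|w_{\rm v}|^2\big).\tag{12}$$

Given $E\in\mathbb R^{n_u\times(n_u+n_y)}$ of full row rank, form $P_{\rm vpv}^E$ by adding the state

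$$\dot\mu=E_uu_{\rm v}+E_yy_{\rm v}\tag{13}$$

and making $\mu$ available as an additional measurement.

**Theorem 4 (Lossless anchored synthesis).** *The following are equivalent.*

1. *Some LPV controller for $P_{\rm vpv}$ certifies $\gamma$ and satisfies $LA_{\rm k}=E_uC_{\rm k}$ and $LB_{\rm k}=E_uD_{\rm k}+E_y$ on $\mathcal P$, for a constant $L$.*
2. *Some LPV controller for $P_{\rm vpv}^E$ certifies $\gamma$.*

*Proof:* See Appendix H.

The second statement is a standard LPV synthesis problem with no structural constraint. Under the hypotheses of Theorem 3, every controller with $\delta=0$ satisfies the identities in the first statement for some $E$. Indeed, they hold on the range of $\eta$, which then has nonempty interior, and they extend to $\mathcal P$ by analyticity.

Searching over $E$ therefore loses no such design. For a single-input single-output plant, this is a line search over $E=[\cos\vartheta\ \ \sin\vartheta]$. Theorems 3 and 4 constitute Contribution C3.

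## VI. Examples

### A. Unbalanced disk

After scaling the input, the disk of [1, Section VI] is

$$\ddot\theta=\alpha\sin\theta-\beta\dot\theta+u-d,\qquad y=\theta+n,\qquad p=\cos\theta,$$

with $\alpha,\beta>0$. The coefficients of the controller used in [1] are not printed there, so we take the explicit design

$$\dot u=-K(\theta)\dot y,\qquad K(\theta)=k_0+\alpha\cos\theta,\qquad k_0>\alpha.\tag{14}$$

The closed-loop velocity form is

$$\dddot\theta+\beta\ddot\theta+k_0\dot\theta=-\dot d-K(\theta)\dot n.\tag{15}$$

Its state matrix is constant and Hurwitz, and both assumptions hold. Formula (11) gives $\delta=1$, so the leaf is all of $\mathcal E$. Arbitrarily small transients can therefore leave the disk at any angle, after any number of revolutions.

A plain sensor ripple already causes drift.

**Proposition 2 (Drift under a sinusoid).** *Let the disk with controller (14) start at rest at $\theta_0$. Let $d$ be constant and $n=n_*+\varepsilon\sin\omega t$, with $\omega>0$. For each fixed $T$, as $\varepsilon\to0$, we have $\theta(t)=\bar\theta(\varepsilon^2t)+O(\varepsilon)$ uniformly on $[0,T/\varepsilon^2]$, where $\bar\theta(0)=\theta_0$ and*

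$$\bar\theta'=\frac{\alpha\beta\omega^2}{2k_0\big((k_0-\omega^2)^2+\beta^2\omega^2\big)}\,K(\bar\theta)\sin\bar\theta.\tag{16}$$

*Proof:* See Appendix I.

Every solution of (16) starting in $(0,\pi)$ tends to $\pi$. Whatever its frequency, the ripple slowly lowers the disk toward the hanging position.

Making $B_{\rm k}$ and $D_{\rm k}$ constant does not remove the drift. Replace (14) by

$$\dot\xi=\Omega(\dot y-\xi),\qquad\dot u=-K(\theta)\xi.$$

For large $\Omega$, adding $(\xi-\dot\theta)^2$ to the quadratic Lyapunov function of (15) verifies (5). Assumption 2 also holds, and

$$\delta=\operatorname{rank}\begin{bmatrix}-\Omega&0\\-k_0&-\alpha\end{bmatrix}-1=1.$$

This controller has the form used in [2]. By Theorem 2(b2), its shifted gain to $\theta$ is infinite, and hence so is its incremental gain.

### B. A plant that cannot be anchored

Consider

$$\dot x=x-2\tanh x+a,\qquad y=\log\cosh x+n,\qquad p=\tanh x.$$

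Here $f_x=2p^2-1$ and $h_x=p$. The controller $\dot u=-2p\dot y$ gives $\mathcal A=-1$, so velocity synthesis is feasible.

Let $x_1>0$ solve $x_1=2\tanh x_1$. The rest points with $x=\pm x_1$ and $a=0$ have the same value of $g$, so they lie on one leaf for every $E$. By Lemma 3, *every* controller satisfying Assumption 1 has $\delta=1$, whatever its order. Feasibility of velocity synthesis thus does not imply feasibility of drift-free velocity synthesis.

## VII. Conclusions

For analytic, globally certified and controllable loops, the rest points accessible to small transients form a leaf whose dimension is the number of missing anchors. One missing anchor makes that leaf unbounded. With none missing, the loop satisfies the global estimate (9). When the scheduling variables can be moved independently, this can be checked by a rank computation and enforced within standard LPV synthesis. We have not treated certificates valid only on a bounded region, or the exact reachable set when some disturbance channels are absent.

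## Appendix: Proofs

### A. Proof of Lemma 1

The map $v$ is globally Lipschitz and $N,G$ are bounded, so solutions exist for all time. From (4) and (5),

$$|v(t)|\le ce^{-\lambda t}|v(0)|+c\int_0^te^{-\lambda(t-\tau)}|\dot w(\tau)|\,d\tau.\tag{17}$$

For constant $w$ we have $|\dot\sigma|\le c|v|$. This gives the length bound and convergence to a zero of $v$. Since $\mathcal A=v_\sigma N$ is invertible, $v$ is a submersion. Hence $\mathcal E$ is a closed analytic submanifold of dimension $n_u$.

Fix $\bar\sigma\in\mathcal E$. Extend the data holomorphically to a complex ball about $\bar\sigma$ on which $N$ is bounded and $\mathcal A^*M+M\mathcal A\preceq-\lambda M$. A length bound of the same form holds for complex solutions in this ball. Solutions starting in a smaller ball therefore stay in the larger one and converge uniformly. Their limit is a holomorphic function of the initial point, so $\Pi$ is analytic near $\mathcal E$.

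Near any other point, write $\Pi=\Pi\circ\Phi_T$, where $\Phi_T$ is the analytic flow and $T$ is large. This proves analyticity everywhere. Finally, $\mathcal E$ is the image of $\Pi$ and is therefore connected. ∎

### B. Proof of Lemma 2

Let $e$ be an anchor. Freeze $w$ and let $t\to\infty$ in the conserved quantity $e\zeta-\ell\xi$. Since $\xi\to0$ and $x$ converges, we obtain (8). Thus $e\Theta$ is conserved from every initial state and for every $\dot w$, and (6) gives $e\Gamma\equiv0$. Equation (8) also reads $\ell(x)\xi=e(g-g\circ\Pi)$, which proves uniqueness and analyticity of $\ell$.

Conversely, let $e\Gamma\equiv0$ and put $\varphi=e(g\circ\Pi-g)$. Then $e\zeta+\varphi(\sigma)$ is conserved. At each $\sigma$, the map $\dot w\mapsto(\dot a,\dot y)$ is an affine bijection. Hence

$$e_u(C_{\rm k}\xi+D_{\rm k}\dot y)+e_y\dot y+\varphi_xf+\varphi_a\dot a+\varphi_\xi(A_{\rm k}\xi+B_{\rm k}\dot y)=0$$

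for all $\sigma,\dot a,\dot y$. The coefficient of $\dot a$ shows that $\varphi$ depends only on $(x,\xi)$.

Set $\ell(x)=-\varphi_\xi(x,0)$. The coefficient of $\dot y$ at $\xi=0$ gives the first identity in (7). Setting $\dot y=0$ and differentiating in $\xi$ at zero gives the second. ∎

### C. Proof of Lemma 3

For $\bar\sigma\in\mathcal E$, Lemma 1 gives

$$|\Pi(\sigma)-\bar\sigma|\le|\sigma-\bar\sigma|+c|v(\sigma)|\le c|\sigma-\bar\sigma|.$$

So $\Pi_\sigma$ is bounded on $\mathcal E$. On $\mathcal E$, define $R=-\Pi_\sigma GE^\top$. It is bounded and analytic, and its columns are tangent to $\mathcal E$.

The identity $E\Gamma E^\top=0$ reads $d\psi\,R=I$. Thus $\psi$ is a submersion, $\kappa\le n_u$, and the nonempty leaves are closed analytic submanifolds of dimension $\delta$.

Given $b\in\mathbb R^\kappa$ and $\bar\sigma\in\mathcal E$, solve

$$\sigma'=R(\sigma)\big(b-\psi(\bar\sigma)\big),\qquad\sigma(0)=\bar\sigma.$$

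The solution exists on $[0,1]$ because its speed is bounded and $\mathcal E$ is closed. Its endpoint $\Pi_b(\bar\sigma)$ is continuous in $\bar\sigma$, lies in $\psi^{-1}(b)$, and satisfies

$$|\Pi_b(\bar\sigma)-\bar\sigma|\le c|b-\psi(\bar\sigma)|.\tag{18}$$

Hence $\Pi_b\circ\Pi$ retracts the whole state space onto $\psi^{-1}(b)$, which is therefore nonempty and contractible.

If $\delta=0$, each leaf is one point, and (18) is the Lipschitz bound for $\psi^{-1}$. If $\delta>0$, a leaf cannot be compact, since a compact manifold without boundary has nonzero top homology with $\mathbb Z_2$ coefficients. Being closed, it is unbounded. ∎

### D. Proof of Theorem 1

The quantity $E\Theta=\psi(\Pi(\sigma))+Ew$ is conserved. This proves the first claim. For the second, fix $r$.

*Step 1: Maneuvers.* A *maneuver* is a solution on some interval $[0,T]$ with $\dot w\in C_c^\infty(0,T)$ and $\sigma(0),\sigma(T)\in\mathcal E$. By uniqueness of solutions, all its signals are constant near both ends. Its *increment* is $\Delta\zeta=\zeta(T)-\zeta(0)$, which lies in $\ker E$. Its *size* at $\bar\sigma\in\mathcal E$ is

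$$\|\sigma-\bar\sigma\|_{C^r}+\|\zeta-\zeta(0)\|_{C^r}.$$

Adding the same constant to $w$ and $\zeta$ preserves solutions. Maneuvers with matching endpoints can therefore be concatenated. Increments then add, and size is subadditive.

By $\zeta=g(\sigma)+w$ and repeated differentiation of (3), size tends to zero if and only if $\sup_t|\sigma-\bar\sigma|+\|w-w(0)\|_{C^r}$ does.

We use the following standard fact.

**(LC)** Suppose a smooth system has a controllable linearization at an equilibrium with zero control. Then any two nearby states are joined by a control in $C_c^\infty(0,1)$, which tends to zero in $C^r$ as the two states approach the equilibrium.

To see this, choose finitely many such controls on whose span the linearized endpoint map is onto, and apply the implicit function theorem.

*Step 2: Two operations.* Take any smooth plant solution $(x,a)$ and any smooth solution $(\xi,u,y)$ of (2) scheduled by it. Together they solve the loop equations with $w=\zeta-g(\sigma)$. This has two consequences.

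**(M1)** Any two rest points near $\bar\sigma$ are joined by a maneuver with zero increment, whose size tends to zero as they approach $\bar\sigma$. To obtain it, keep $\xi=0$ and $\zeta$ constant, and apply (LC) to the plant with state $(x,a)$ and control $\dot a$.

**(M2)** In any maneuver we may multiply $\xi$ and $\zeta-\zeta(0)$ by $\tau\in[-1,1]$ while keeping $(x,a)$, because (2) is linear for given $p$. This keeps the endpoints, multiplies the increment by $\tau$, and does not increase the size.

Call a rest point *regular* if $(A_{\rm k},B_{\rm k})$ is controllable there. Regular points are open and dense in $\mathcal E$, by Assumption 2, analyticity and connectedness.

At a regular point, (LC) applies to (3) with control $\dot w$. Indeed, an invertible feedback changes the control to $(\dot a,\dot y)$. The linearization then splits into a controllable plant part and a controllable controller part, with separate inputs.

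*Step 3: Every non-anchor can be changed.* Let $\bar\sigma\in\mathcal E$, and suppose $e$ is not an anchor. We construct arbitrarily small maneuvers from $\bar\sigma$ to itself with $e\Delta\zeta\ne0$. By (M1) and density, we may assume that $\bar\sigma$ is regular.

By Lemma 2 and analyticity, there are points $\sigma'$ arbitrarily close to $\bar\sigma$ with $e\Gamma(\sigma')\ne0$. Steer to $\sigma'$ using (LC). If $e\Theta$ then equals its initial value, append a short, small pulse

$$\dot w=\chi(t)\,(e\Gamma(\sigma'))^\top,$$

where $\chi\ge0$ is a nonzero smooth bump. By (6), this increases $e\Theta$. In either case, $e\Theta$ now differs from its initial value.

Next hold $w$ constant. Then $\Theta$ is constant. By Lemma 1, $\sigma$ stays close to $\bar\sigma$ and converges to a rest point $\sigma''$, which is regular because it is close to $\bar\sigma$.

After a sufficiently long wait, (LC) at $\sigma''$ brings the state exactly to $\sigma''$. By (6), this last control can be made so small that $e\Theta$ still differs from its initial value. Since $\Theta=\zeta$ at rest points, we have a maneuver with $e\Delta\zeta\ne0$. Return to $\bar\sigma$ by (M1). By Step 1, the total size can be made arbitrarily small.

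*Step 4: All small increments occur.* Fix $\rho>0$ and put $m=\dim\ker E$. Consider the maneuvers from $\bar\sigma$ to itself of size below $\rho/m$. By Step 3, only anchors annihilate all their increments, so these increments span $\ker E$.

Choose a basis among them, scale each maneuver by (M2), and concatenate. It follows that the increments of maneuvers from $\bar\sigma$ to itself of size below $\rho$ cover a neighborhood of zero in $\ker E$.

*Step 5: Travel along the leaf.* Choose $\rho$ so that size below $2\rho$ at $\bar\sigma$ implies $\|w-w(0)\|_{C^r}<\varepsilon$. Let $\sigma_1$ be sufficiently close to $\bar\sigma$ on its leaf. Then $\Delta=g(\sigma_1)-g(\bar\sigma)$ is a small element of $\ker E$.

Produce the increment $\Delta$ by Step 4, and then move to $\sigma_1$ by (M1). The net change in $w=\zeta-g(\sigma)$ is zero, so this is an admissible transient from $\bar\sigma$ to $\sigma_1$. Applying (M1) first and then the increment $-\Delta$ gives one from $\sigma_1$ to $\bar\sigma$.

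Concatenating such transients preserves the bound $\varepsilon$. Mutual reachability is therefore an equivalence relation on the leaf with open classes. The leaf is connected, so there is only one class. ∎

### E. Proof of Theorem 2

**(a)** By (8), $\psi(\Pi(\sigma))=b-Ew$. Lemmas 1 and 3 give

$$|\sigma-\sigma_*|\le|\sigma-\Pi(\sigma)|+|\Pi(\sigma)-\sigma_*|\le c|v|+c|w-w_*|.\tag{19}$$

Together with (17) and $|v(0)|\le c|\sigma(0)-\sigma_*|$, this proves (9).

If $f_a,B_{\rm k},D_{\rm k}$ are constant, so is $\mathcal B$. Then $\tilde v=v-\mathcal B(w-w_*)$ satisfies

$$\dot{\tilde v}=\mathcal A\tilde v+\mathcal A\mathcal B(w-w_*).$$

By (5) and Young's inequality, $\|\tilde v\|_{q,T}\le c|\tilde v(0)|+c\|w-w_*\|_{q,T}$. With (19), this gives (10) with $c_0=c|\tilde v(0)|$.

For fixed $(x,\xi-B_{\rm k}y,u-D_{\rm k}y)$, the vector $v$ is affine in $w$ with slope $\mathcal B$. Hence $\tilde v(0)$ has the stated dependence.

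**(b1)** Choose a sequence in the leaf that accumulates at each of its points. Visit its $j$th term using a transient of $C^r$ norm below $\varepsilon/(j+1)$ and duration at least one. The leaf is unbounded by Lemma 3.

**(b2)** For any $z_*$, the leaf contains a point $\sigma_1$ with $H(\sigma_1,w_*)\ne z_*$. For a transient that leaves the loop there, the left side diverges as $T\to\infty$, while the right side stays bounded.

**(b3)** The process $(\sigma,w,\nu)$ is Markov, and $w-w_*$ stays in $[-\varepsilon,\varepsilon]^{n_u+n_y}$. Fix $\varrho>0$, and let $\mathcal K$ be the compact set of such states with $|\sigma|\le\varrho$.

First allow $\nu$ to be any control with components in $[-1,1]$. From any point of $\mathcal K$, we can bring $w$ to $w_*$ in finite time and hold it there. Then $\sigma$ converges to a rest point.

By Theorem 1 and Lemma 3, a transient of $C^1$ norm below $\varepsilon/2$ leads from that rest point to $\{|\sigma|>\varrho\}$. It corresponds to the admissible control $\nu=(\dot w+w-w_*)/\varepsilon$. By continuity, it also produces an exit when applied after a sufficiently long finite wait.

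The system is affine in $\nu$, so trajectories converge uniformly when bounded controls converge weakly [14, Section 2.8]. We can therefore replace this control by a $\pm1$-valued one with the prescribed initial value and finitely many switches. The exit persists for nearby initial states and nearby switching times. Such switching times occur with positive probability.

A finite cover of $\mathcal K$ now gives $T,\pi_0>0$ such that, from every point of $\mathcal K$, the exit probability by time $T$ is at least $\pi_0$. The probability of remaining in $\mathcal K$ until time $jT$ is at most $(1-\pi_0)^j$. Let $j\to\infty$, and then let $\varrho$ run through the integers. ∎

### F. Proof of Theorem 3

Full row rank of $T_p$ is an open condition, so it holds at a regular rest point $(\bar x,\bar a,0)$. Put $m=n_{\rm k}$. The plant defines an analytic map

$$(x,a,\dot a,\dots,a^{(m)})\mapsto(p,\dot p,\dots,p^{(m)}).$$

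Its derivative at the constant solution is the corresponding map of the linearized plant. If that derivative were not onto, a nonzero polynomial row $\varpi$ would satisfy $\varpi(d/dt)p=0$ along all linearized solutions. Exponential solutions would then give $\varpi(s)T_p(s)=0$, a contradiction.

Thus the jets $(p,\dots,p^{(m)})$ of plant solutions fill a neighborhood of the constant jet. In particular, the range of $\eta$ has nonempty interior.

Let $e$ be an anchor. If $m=0$, there is no $\ell$ to consider. Otherwise, following the controllability matrices of Silverman and Meadows [15], define

$$P_0=B_{\rm k},\qquad Q_0=e_uD_{\rm k}+e_y,$$

$$P_{j+1}=A_{\rm k}P_j-\dot P_j,\qquad Q_{j+1}=e_uC_{\rm k}P_j-\dot Q_j.$$

Here $P_j$ and $Q_j$ are analytic functions of $(p,\dots,p^{(j)})$. Differentiation and (7) give $\ell P_j=Q_j$ along every plant solution.

At the constant jet, $[P_0\ \cdots\ P_{m-1}]$ is the Kalman controllability matrix and has full row rank. Hence $\ell(x(t))=\Lambda(p,\dots,p^{(m-1)})$ for an analytic function $\Lambda$, whenever the jet lies in a small box about the constant one. The second identity in (7) becomes

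$$\sum_{j=0}^{m-1}\sum_{i=1}^{n_p}\frac{\partial\Lambda}{\partial p_i^{(j)}}\,p_i^{(j+1)}=e_uC_{\rm k}(p)-\Lambda A_{\rm k}(p),$$

and it holds on an open box of jets.

The variable $p^{(m)}$ occurs only in the terms with $j=m-1$, so $\Lambda$ does not depend on $p^{(m-1)}$. Repeating this argument downwards shows that $\Lambda$ is constant. Taking plant solutions with input $\bar a$ and initial state near $\bar x$, we find that $\ell$ is constant near $\bar x$. By analyticity, it is constant everywhere.

For constant $\ell$, (7) says that $[-\ell\ \ e_u]$ annihilates $\mathcal V$ and that $e_y=\ell B_{\rm k}-e_uD_{\rm k}$. Since $e$ determines $\ell$, the anchors are in linear bijection with the annihilator of $\mathcal V$. Hence $\kappa=n_{\rm k}+n_u-\dim\mathcal V$. Formula (11) follows because the range of $\eta$ has nonempty interior. ∎

### G. Proof of Proposition 1

At a rest point, $f=0$. If $A_{\rm k}$ is invertible there, (7) gives $L=E_uC_{\rm k}A_{\rm k}^{-1}$ and hence $E=E_u[I\ \ {-K_0}]$. If $\delta=0$, then $E$ has rank $n_u$, so $E_u$ is invertible. Thus $K_0=-E_u^{-1}E_y$ at both points, a contradiction. ∎

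### H. Proof of Theorem 4

Given the second statement, regard (13) as part of the controller. The closed loop is unchanged, and the required identities hold with the matrix $L$ that selects $\mu$ from the controller state.

Conversely, assume the first statement. Since $E_y=LB_{\rm k}-E_uD_{\rm k}$ and $E$ has full row rank, so does $[L\ \ E_u]$. Choose constant matrices with $E_uR_2-LR_1=I$. With $\tilde\mu=\mu-L\xi$, use the controller

$$\dot\xi=A_{\rm k}\xi+B_{\rm k}y_{\rm v}-R_1\tilde\mu,\qquad u_{\rm v}=C_{\rm k}\xi+D_{\rm k}y_{\rm v}-R_2\tilde\mu.$$

The identities give $\dot{\tilde\mu}=-\tilde\mu$. The original closed loop is now driven by $\tilde\mu$ through bounded matrices. This adds at most $c|\tilde\mu|(|x_{\rm cl}|+|w_{\rm v}|+|\tilde\mu|)$ to the left side of (12). Adding a sufficiently large multiple of $|\tilde\mu|^2$ to the storage restores (12) for the enlarged state, with $\epsilon/2$ in place of $\epsilon$. ∎

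### I. Proof of Proposition 2

By (15), $\dot\theta$ and $\ddot\theta$ are $O(\varepsilon)$ uniformly in time. The periodic solution of $\ddot\phi+\beta\dot\phi+k_0\phi=\omega\cos\omega t$ is

$$\phi(t)=\omega\,\frac{(k_0-\omega^2)\cos\omega t+\beta\omega\sin\omega t}{(k_0-\omega^2)^2+\beta^2\omega^2}.$$

The vector $\operatorname{col}(\dot\theta,\ddot\theta)+\varepsilon K(\theta)\operatorname{col}(\phi,\dot\phi)$ obeys the stable linear dynamics of (15) with forcing $O(\varepsilon^2)$. Hence

$$\dot\theta=-\varepsilon K(\theta)\phi+O(\varepsilon^2+\varepsilon e^{-\lambda t}).$$

Put $\hat\theta=\theta+(\ddot\theta+\beta\dot\theta+\varepsilon K(\theta)\sin\omega t)/k_0$, so that $\hat\theta-\theta=O(\varepsilon)$. By (15),

$$k_0\dot{\hat\theta}=-\varepsilon\alpha\sin\theta\;\dot\theta\sin\omega t=\varepsilon^2\alpha K(\hat\theta)\sin\hat\theta\;\phi(t)\sin\omega t+O(\varepsilon^3+\varepsilon^2e^{-\lambda t}).$$

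The remainder integrates to $O(\varepsilon)$ on $[0,T/\varepsilon^2]$. The mean of $\phi(t)\sin\omega t$ is

$$\frac{\beta\omega^2}{2\big((k_0-\omega^2)^2+\beta^2\omega^2\big)}.$$

Gronwall's inequality and periodic averaging with small parameter $\varepsilon^2$ [16, Chapter 10] give the claim. ∎

## References

[1] P. J. W. Koelewijn, S. Weiland, and R. Tóth, "Equilibrium-independent control of continuous-time nonlinear systems via the LPV framework (extended version)," arXiv:2308.08335, 2023.

[2] P. J. W. Koelewijn, R. Tóth, and H. Nijmeijer, "Linear parameter-varying control of nonlinear systems based on incremental stability," arXiv:1909.07154, 2019.

[3] I. Kaminer, A. M. Pascoal, P. P. Khargonekar, and E. E. Coleman, "A velocity algorithm for the implementation of gain-scheduled controllers," *Automatica*, vol. 31, pp. 1185–1191, 1995.

[4] D. J. Leith and W. E. Leithead, "Gain-scheduled controller design: An analytic framework directly incorporating non-equilibrium plant dynamics," *Int. J. Control*, vol. 70, 1998.

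[5] H. Lhachemi, D. Saussié, and G. Zhu, "An enhanced velocity-based algorithm for safe implementations of gain-scheduled controllers," *Int. J. Control*, vol. 90, 2017.

[6] D. A. Lawrence and W. J. Rugh, "Gain scheduling dynamic linear controllers for a nonlinear plant," *Automatica*, vol. 31, 1995.

[7] G. Scorletti, V. Fromion, and S. de Hillerin, "Toward nonlinear tracking and rejection using LPV control," in *Proc. 1st IFAC Workshop on Linear Parameter Varying Systems*, 2015, pp. 13–18.

[8] R. Wang, R. Tóth, and I. R. Manchester, "A comparison of LPV gain scheduling and control contraction metrics for nonlinear control," arXiv:1905.01811, 2019.

[9] K. J. Åström and T. Hägglund, *Advanced PID Control*. ISA, 2006.

[10] C. A. Klein and C.-H. Huang, "Review of pseudoinverse control for use with kinematically redundant manipulators," *IEEE Trans. Syst., Man, Cybern.*, vol. 13, 1983.

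[11] T. Shamir and Y. Yomdin, "Repeatability of redundant manipulators: Mathematical solution of the problem," *IEEE Trans. Autom. Control*, vol. 33, 1988.

[12] R. W. Brockett, "On the rectification of vibratory motion," *Sensors and Actuators*, vol. 20, 1989.

[13] B. A. Francis and W. M. Wonham, "The internal model principle of control theory," *Automatica*, vol. 12, 1976.

[14] E. D. Sontag, *Mathematical Control Theory*, 2nd ed. Springer, 1998.

[15] L. M. Silverman and H. E. Meadows, "Controllability and observability in time-variable linear systems," *SIAM J. Control*, vol. 5, 1967.

[16] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.
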